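# A Short Proof of Balashov's Theorem on Gradient Projection for a Strongly Convex Function and a Proximally Smooth Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a strongly convex function with constant $\varkappa$ on a real Hilbert space, whose gradient is $L$-Lipschitz and bounded in norm by $m$ on a lower level set. Let $A$ be a closed set which meets this level set and is proximally smooth with constant $R>m/\varkappa$. Balashov proved that $f$ has a unique minimizer on $A$, and that the gradient projection algorithm with a particular step, started in $A$ inside the level set, converges to it geometrically. We derive this theorem, with the same step and the same ratio, from one three-point inequality and Cantor's intersection theorem. The argument covers every step $t\in(0,1/L]$.

*Keywords:* Hilbert space, proximally smooth set, strongly convex function, gradient projection algorithm, three-point inequality, nested sets

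*2020 Mathematics Subject Classification:* Primary 90C26, 49J52; Secondary 46N10, 65K10

## 1. Introduction and notation

This note concerns the problem

$$\min_{x\in A} f(x) \tag{1}$$

for a strongly convex function $f$ and a proximally smooth, possibly nonconvex, subset $A$ of a real Hilbert space $\mathcal H$. Our aim is a short proof of Balashov's theorem [1, Theorem 2.3], which is contained in Theorem 2.3 below.

The proof in [1] first shows that the iterates converge, using the Lipschitz constant of the metric projection. It then shows that the limit is stationary. Finally it shows that a stationary point is the unique solution, using Vial's theorem on strong convexity of level sets and the supporting principle for strongly convex sets. We need none of these steps. Instead we show that the feasible points which are at least as good as the $k$-th iterate lie in a geometrically shrinking ball around that iterate. Existence, uniqueness and the rate then follow together. The sources of the ingredients are given in Remark 2.6.

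We write $(x,y)$ for the inner product, $d_A(y)=\inf_{a\in A}\|y-a\|$ for the distance from $y$ to $A$, and $\mathcal L_f(\alpha)=\{x\in\mathcal H\mid f(x)\le\alpha\}$ for a lower level set of $f$.

A closed set $A$ is *proximally smooth with constant* $R>0$ if $d_A$ is continuously differentiable on $\{y\mid 0<d_A(y)<R\}$. We use this hypothesis only through its standard geometric form.

**Proposition 1.1** ([5, Theorem 4.1]; see also [9]). *Let $A$ be closed and proximally smooth with constant $R$, and let $d_A(y)<R$. Then $y$ has a unique nearest point $p=P_Ay$ in $A$. If $y\notin A$, the open ball of radius $R$ centered at $p+R\frac{y-p}{\|y-p\|}$ does not meet $A$.*

Expanding $\big\|z-p-R\frac{y-p}{\|y-p\|}\big\|^2\ge R^2$ for $z\in A$ gives $2(y-p,z-p)\le \frac{d_A(y)}{R}\|z-p\|^2$. Equivalently,

$$\|p-y\|^2+\Big(1-\frac{d_A(y)}R\Big)\|z-p\|^2\le\|z-y\|^2,\qquad \forall z\in A. \tag{2}$$

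For $y\in A$ this is trivially true as well.

A function $f:\mathcal H\to\mathbb R$ is *strongly convex with constant* $\varkappa>0$ if $f-\frac\varkappa2\|\cdot\|^2$ is continuous and convex. Suppose that such a function is differentiable at the points of the convex set $\mathcal L_f(\alpha)$, and that $f'$ is $L$-Lipschitz on this set. Then for $x\in\mathcal L_f(\alpha)$ we have the two textbook estimates (see [8, Lemma 1.2.3 and Section 2.1.3])

$$f(z)\ge f(x)+(f'(x),z-x)+\frac\varkappa2\|z-x\|^2,\qquad \forall z\in\mathcal H, \tag{3}$$

$$f(z)\le f(x)+(f'(x),z-x)+\frac L2\|z-x\|^2,\qquad \forall z\in\mathcal L_f(\alpha). \tag{4}$$

They force $\varkappa\le L$ if $\mathcal L_f(\alpha)$ has at least two points. If it is a single point, that point is the unique minimizer of $f$ on $\mathcal H$, the gradient vanishes there, and the algorithm started there never moves. So nothing is lost in assuming, as we do throughout, that $\varkappa\le L$.

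## 2. Convergence of the gradient projection algorithm

The hypotheses of [1, Theorem 2.3] are the following.

**(H)** *The set $A\subset\mathcal H$ is closed and proximally smooth with constant $R>0$. The function $f:\mathcal H\to\mathbb R$ is strongly convex with constant $\varkappa>0$. For some $\alpha\in\mathbb R$ the set $\mathcal L=\mathcal L_f(\alpha)$ meets $A$, the gradient $f'$ is $L$-Lipschitz on $\mathcal L$, and $m=\sup_{x\in\mathcal L}\|f'(x)\|$ satisfies $m/\varkappa<R$.*

Put $\mu=m/R$, so that $0\le\mu<\varkappa\le L$.

**Lemma 2.1.** *Assume* (H). *Let $0<t\le 1/L$ and $x\in A\cap\mathcal L$. Then $p=P_A(x-tf'(x))$ is well defined, $f(p)\le f(x)$, and*

$$f(p)+\frac{1-t\mu}{2t}\|z-p\|^2\le f(z)+\frac{1-t\varkappa}{2t}\|z-x\|^2,\qquad\forall z\in A. \tag{5}$$

**Proof.** Let $y=x-tf'(x)$. Since $d_A(y)/R\le tm/R=t\mu<1$, the point $p$ is well defined. Consider

$$Q(z)=f(x)+(f'(x),z-x)+\frac1{2t}\|z-x\|^2=\frac1{2t}\|z-y\|^2+\mathrm{const}.$$

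Then $Q(p)\le Q(x)=f(x)$, because $p$ is at least as close to $y$ as $x$ is. Also $f\le Q$ on $\mathcal L$, by (4).

Suppose that $f(p)>f(x)$. Then $p\ne x$, and $Q(p)\le Q(x)$ gives $(f'(x),p-x)<0$. So along the segment from $x$ to $p$ the function $f$ first drops below $f(x)$, and it must return to the value $f(x)$ at a point $w$ strictly between $x$ and $p$. Then $w\in\mathcal L$, and strict convexity of $Q$ gives $f(x)=f(w)\le Q(w)<f(x)$, a contradiction.

Hence $f(p)\le f(x)$. In particular $p\in\mathcal L$, and so $f(p)\le Q(p)$. Now for $z\in A$ we apply (2) and then (3):

$$f(p)+\frac{1-t\mu}{2t}\|z-p\|^2\le Q(p)+\frac{1-t\mu}{2t}\|z-p\|^2\le Q(z)\le f(z)+\frac{1-t\varkappa}{2t}\|z-x\|^2. \qquad\square$$

The next lemma serves only to match our constants with those of [1].

**Lemma 2.2.** *Let $0\le\mu<\varkappa\le L$ and $t=\frac{\varkappa-\mu}{L^2-\varkappa\mu}$. Then $0<t\le 1/L$ and*

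$$1-2t\varkappa+t^2L^2=(1-t\varkappa)(1-t\mu).$$

**Proof.** The bounds follow from $L^2-\varkappa\mu=L(\varkappa-\mu)+(L-\varkappa)(L+\mu)\ge L(\varkappa-\mu)>0$. For the identity, substitute $tL^2=\varkappa-\mu+t\varkappa\mu$ into its left side. $\square$

**Theorem 2.3.** *Assume* (H). *Then problem* (1) *has a unique solution $x_0$. For every $t\in(0,1/L]$ and every $x_1\in A\cap\mathcal L$, the sequence*

$$x_{k+1}=P_A\big(x_k-tf'(x_k)\big)$$

*is well defined and satisfies, for all $k\ge1$,*

$$\|x_{k+1}-x_0\|\le\rho\,\|x_k-x_0\|,\qquad \rho=\rho(t)=\sqrt{\frac{1-t\varkappa}{1-t\mu}}\in[0,1). \tag{6}$$

*In particular, this holds for the step of* [1], *and then $\rho(t)$ equals the ratio $q(t)$ of* [1]:

$$t=\frac{\varkappa-\frac mR}{L^2-\frac{\varkappa m}R},\qquad \rho(t)=q(t):=\frac R{R-tm}\sqrt{1-2t\varkappa+t^2L^2}. \tag{7}$$

**Proof.** We have $\rho\in[0,1)$ because $t\mu<t\varkappa\le1$. By Lemma 2.1 and induction, the points $x_k$ are well defined, lie in $A\cap\mathcal L$, and have nonincreasing values $f(x_k)$. Hence the nonempty closed sets

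$$S_k=\{z\in A\mid f(z)\le f(x_k)\}$$

are nested: $S_1\supset S_2\supset\cdots$. For $z\in S_{k+1}$ we can drop the values of $f$ from (5), applied with $x=x_k$ and $p=x_{k+1}$. This gives

$$\|x_{k+1}-z\|\le\rho\,\|x_k-z\|,\qquad\forall z\in S_{k+1}. \tag{8}$$

For $z\in S_1$, inequality (3) gives $\frac\varkappa2\|z-x_1\|^2\le m\|z-x_1\|$, so $\|x_1-z\|\le 2m/\varkappa$. By (8) and induction,

$$\|x_k-z\|\le\frac{2m}{\varkappa}\rho^{k-1},\qquad\forall z\in S_k.$$

Thus $\operatorname{diam}S_k\to0$, and by Cantor's intersection theorem $\bigcap_k S_k$ consists of exactly one point $x_0$.

Any $z\in A$ with $f(z)\le f(x_0)$ lies in every $S_k$, and therefore equals $x_0$. So $x_0$ is the unique solution of (1), and (6) is (8) with $z=x_0$.

Finally, the assertion about the step in (7) follows from Lemma 2.2, since $\frac R{R-tm}=\frac1{1-t\mu}$. $\square$

**Remark 2.4.** Two details of [1] need a comment. First, the ratio in (7) is stated there to lie in $(0,1)$. By (6) and Lemma 2.2 this is true when $\varkappa<L$, while for $\varkappa=L$ the ratio is $0$.

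Second, [1] applies (4) to the pair $x_k,x_{k+1}$ in order to prove that $x_{k+1}\in\mathcal L$, although (4) is available only inside $\mathcal L$. The second paragraph of the proof of Lemma 2.1 supplies the missing justification. That paragraph can be omitted if $f'$ is $L$-Lipschitz on all of $\mathcal H$.

**Remark 2.5.** As noted in [1], the step in (7) is the strict minimizer of $q(s)$ over $s\ge 0$ with $s\mu<1$. Indeed,

$$(q^2)'(s)=\frac{2\big((L^2-\varkappa\mu)s-(\varkappa-\mu)\big)}{(1-s\mu)^3}.$$

However, $\rho$ is strictly decreasing on $(0,1/L]$. When $\varkappa<L$, the step $1/L$ therefore gives a smaller ratio than (7), namely $\sqrt{(L-\varkappa)/(L-\mu)}$. Note also that our proof uses the bound $\|f'\|\le m$ only on $A\cap\mathcal L$. Hence Theorem 2.3 remains true if the supremum in (H) is taken over this smaller set.

**Remark 2.6.** Inequalities of type (5) are not new. For convex sets they are classical; see [4, Theorem 10.16]. The quadratic model $Q$ is used on proximally smooth sets in [2, Theorem 1], where convergence to the set of stationary points is proved in $\mathbb R^n$.

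The closest results known to us are those of Barber and Ha [3, Theorem 3] and of Liu and Barber [7, Theorem 1]. Both are finite-dimensional. The first gives linear convergence on a nonconvex set from a starting point near a given minimizer. The second concerns sparse thresholding and compares the iterates with an arbitrary sparse point; its ratio has the same form as $\rho(1/L)^2$.

The segment argument in Lemma 2.1 is the usual way of keeping a descent method inside a level set. Obtaining a minimizer from level sets of vanishing diameter is familiar from the theory of well-posed problems [6].

What we add is the application of (5) to all points of $S_{k+1}$, which removes the need for separate proofs of existence and optimality, and the identity of Lemma 2.2, which shows that this argument gives exactly the ratio of [1].
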